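# Fixed, Random, Learned: Optimal Memory for In-Context Learning with Linear Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear transformer retains only finitely many linear statistics of its context. For variation normed targets, Liu and Zhou showed that $m$ attention features give a dimension-independent squared error of about $m^{-2\theta(\gamma-1)/\gamma}$. Here $\theta$ is the decay rate of the kernel's shape parameters, and $\gamma>1$ is the order of the Rényi divergence that limits domain shift. We determine the best possible exponent. With $\theta_*=\max\{\theta,1/2\}$, it is $2\theta_*$ for fixed features, $2\theta_*+1$ for random features and $2\theta_*+2$ for learned features. The lower bounds hold for every readout and any number of linear attention layers. No exponent depends on $\gamma>1$, whereas under a Kullback–Leibler bound they become $1$, $2$ and $3$, however fast the spectrum decays. In fixed dimension the error decays at a stretched exponential rate. We find its exact constant, which does depend on $\gamma$.

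## 1 Introduction

Linear attention replaces the growing cache of softmax attention by a state of fixed size, obtained by averaging features of the context tokens. The features may be fixed in advance [2], drawn at random [3], or learned [4]. The size of the state determines how much must be stored for each context, so one would like to know how small it can be under each choice.

Liu and Zhou [1] give a framework in which this question is precise. Following the domain generalization literature [5], they model a context as a random probability measure. The target is a shallow network, possibly of infinite width, applied to Gaussian kernel embeddings of the context and the query. Their Theorem 1 reaches squared error $O(1/n)$ with $2n$ neurons and
$$m=\big\lceil n^{\gamma/(2(\gamma-1)\xi)}\big\rceil,\qquad \xi<\theta,$$
attention features, with constants polynomial in the token dimension $d$. This count is the source of their tradeoff between domain shift and spectral decay. They give no lower bound.

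In this work we find the largest exponent $\beta$ for which $m$ stored features can give squared error $\operatorname{poly}(d)\,m^{-\beta}$, up to an arbitrarily small loss in $\beta$.

| Features | Rényi shift of order $\gamma>1$ | Kullback–Leibler shift |
|---|---|---|
| Upper bound of [1] | $2\theta(\gamma-1)/\gamma$ | not covered |
| Fixed, optimal | $\max\{2\theta,1\}$ | $1$ |
| Random, optimal | $\max\{2\theta,1\}+1$ | $2$ |
| Learned, optimal | $\max\{2\theta,1\}+2$ | $3$ |

The contributions are the following.

- We attain every exponent in the table. For $\gamma>1$ and $\theta>1/2$, the learned rate is attained by one linear attention layer followed by one ReLU layer. When $\theta=1$ and $\gamma=2$, the number of stored features falls from about $n$ to about $n^{1/4}$.
- We prove matching lower bounds without restricting the weights, the readout or the number of linear attention layers. For $\gamma>1$, the hard contexts have likelihood ratios between $1/2$ and $3/2$.
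- We show that features fitted only to the unlabeled contexts, or only to the target, have the same exponent as random features.
- We compute the exact tradeoff between $\gamma$ and the kernel in fixed dimension.

Section 2 describes the models. Section 3 states the results and sketches the proofs, and Section 4 discusses related work. Complete proofs are in the appendices.

## 2 Linear Transformers and Formulations for Context Memory

### 2.1 Linear Transformers

Let $\sigma$ be the ReLU, applied coordinatewise. The input is a pair $(\rho,x)$, where the context $\rho$ is a probability measure on $\mathbb R^d$ and $x\in\mathbb R^d$ is the query.

**Definition 1.** A *linear transformer* with key features $\phi_1,\dots,\phi_m$ and query features $\phi'_1,\dots,\phi'_{m'}$, all bounded and real-valued, is a map
$$\mathrm T(\rho,x)=\sum_{i}\alpha_i\,\sigma\Big(\sum_{p\le m,\ q\le m'}\phi'_q(x)\,A^{(i)}_{p,q}\int\phi_p(y)\,y\,d\rho(y)+b_i\Big),$$
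with $\alpha_i\in\mathbb R$, $A^{(i)}_{p,q}\in\mathbb R^{d\times d}$ and $b_i\in\mathbb R^d$.

This is the architecture of [1], with general features and with keys and queries counted separately. Only the key features are stored: $\mathrm T$ sees $\rho$ through $md$ integrals. Our lower bounds use this property alone.

**Definition 2.** A *memory of size $s$* is a map $S(\rho)=(\int\phi_i\,d\rho)_{i\le s}$, where each $\phi_i:\mathbb R^d\to\mathbb R$ is integrable under every context satisfying Assumption 1 below. The memory is *adaptive* if $\phi_i$ may depend measurably on the preceding $i-1$ integrals. A *readout* is a Borel map $\Psi:\mathbb R^s\times\mathbb R^d\to\mathbb R^d$.

**Remark.** In a stack of non-causal linear attention layers, the representation of a token depends only on that token and the states of earlier layers. The stack is therefore an adaptive memory whose size is the sum of the state sizes.

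### 2.2 Variation Normed Targets

Let $H$ be the reproducing kernel Hilbert space of
$$k(x,y)=\exp\Big(-\sum_{l\le d}\lambda_l^2(x_l-y_l)^2\Big),$$
and write $k_x=k(\cdot,x)$. The context embedding of [1] takes values in $\mathcal Z=H\otimes\mathbb R^d$:
$$K\rho=\int k_y\otimes y\,d\rho(y),\qquad \langle w,K\rho\rangle=\int\langle w(y),y\rangle\,d\rho(y).\tag{1}$$

A *target* is a function $\Phi_F(\rho,x)=F(K\rho\otimes k_x,1)$ with $F=\int\sigma(W\,\cdot)\,d\mu(W)$. Here $\mu$ is a signed measure on $\mathbb R^d$-valued linear maps of operator norm at most one. The variation norm of $F$ is the infimum of $\|\mu\|$ over such representations, and we normalize it to be at most one.

Each coordinate of $\Phi_F(\rho,x)$ can then be written as $f(K\rho,k_x)$, where
$$f(z,q)=2\,\mathbb E\big[\varepsilon\,\sigma(\langle z,Vq\rangle+b)\big].\tag{2}$$
The random triple $(\varepsilon,V,b)$ satisfies $|\varepsilon|\le1$, $|b|\le1$, and $\|V\|_{\rm HS}\le1$ for the operator $V:H\to\mathcal Z$.

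## 3 Main Results

A context is drawn from a meta measure $\mathcal P$, and the query is drawn from the context. Write $\rho_\kappa=N(0,\kappa^2I_d)$, $\omega(\rho)=d\rho/d\rho_\kappa$ and $\gamma'=\gamma/(\gamma-1)$. For functions, $\|\cdot\|_p$ is the norm of $L^p(\rho_\kappa)$. We use the assumptions of [1] and add the endpoint $\gamma=1$.

**Assumption 1.** $\mathcal P$-almost every context satisfies $\int|y|^4d\rho\le C_{\mathcal B}^2$.

**Assumption 2.** If $1<\gamma<\infty$, then $\mathbb E_{\mathcal P}\|\omega(\rho)\|_\gamma^2\le C_{\mathcal G}$. If $\gamma=1$, then $\mathbb E_{\mathcal P}\mathrm{KL}(\rho\,\|\,\rho_\kappa)\le C_{\mathcal G}$.

**Assumption 3.** $0<\lambda_l\le C_\theta l^{-\theta}$ for $1\le l\le d$, where $\theta>0$.

We call $\mathcal P$ *admissible* if it satisfies Assumptions 1 and 2. For definiteness, take $C_{\mathcal B}=2+3\kappa^2d$ and $C_{\mathcal G}=4$. Larger values that are polynomial in $d$ give the same results. We write $A\lesssim B$ when $A\le Cd^bB$, with $C$ and $b$ depending only on $\kappa,\gamma,\theta,C_\theta$ and the parameter $\xi$ below.

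The error of a memory is that of its best readout:
$$\operatorname{err}(S;\mathcal P,F)=\inf_\Psi\ \mathbb E_{\rho\sim\mathcal P}\,\mathbb E_{x\sim\rho}\,|\Psi(S(\rho),x)-\Phi_F(\rho,x)|^2 .$$
For memories of size $s$ and admissible $\mathcal P$, define
$$\mathcal R_0(s)=\inf_S\sup_{\mathcal P,F}\operatorname{err},\qquad \mathcal R_1(s)=\inf_{\text{random }S}\ \sup_{\mathcal P,F}\mathbb E\operatorname{err},\qquad \mathcal R_2(s)=\sup_{\mathcal P,F}\inf_S\operatorname{err}.$$
These are the optimal errors of fixed, random and learned features. For $\mathcal R_1$, the features and readout depend measurably on a random seed. Clearly $\mathcal R_0\ge\mathcal R_1\ge\mathcal R_2$.

### 3.1 Approximation with Small Memory

**Theorem 1.** *Let $\xi=1/2$, or let $\gamma>1$ and $1/2<\xi<\theta$. Then for all $d$ and $s$,*
$$\mathcal R_j(s)\lesssim s^{-2\xi-j},\qquad j=0,1,2.$$
*The case $\xi=1/2$ does not use Assumption 2.*

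When $\xi>1/2$, the learned rate needs no more than the architecture of Definition 1. Let $\hat\rho$ be the empirical measure of $\vartheta$ tokens drawn from $\rho$ independently of the query, with $\hat\rho=\rho$ when $\vartheta=\infty$.

**Theorem 2.** *Let $\gamma>1$ and $1/2<\xi<\theta$. For every target $F$ and every $n$, there is a random linear transformer $\mathrm T$ with at most $5dn$ neurons, $\lceil n^{1/(2\xi)}\rceil$ query features and $10d^2\lceil n^{1/(2\xi+2)}\rceil$ key features such that*
$$\mathbb E\,|\mathrm T(\hat\rho,x)-\Phi_F(\rho,x)|^2\lesssim n^{-1}+\vartheta^{-1}$$
*for every admissible $\mathcal P$ and every $\vartheta$. In particular, for each $\mathcal P$ and $\vartheta$, some realization of $\mathrm T$ satisfies this bound.*

**Remark.** Our features lie in $H$, so they are bounded and continuous. Sufficiently wide tanh networks of the form in [1, Definition 1] approximate them after rescaling. We do not impose the sparsity, width and weight constraints of the hypothesis space in [1].

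### 3.2 Lower Bounds

**Theorem 3.** *The following hold for $j=0,1,2$.*

*(a) Let $\gamma>1$ and $\theta_*=\max\{\theta,1/2\}$. Take $\lambda_l=C_\theta l^{-\theta}$ if $\theta>1/2$, and $\lambda_l=C_\theta d^{-1/2}$ otherwise. For every integer $r\ge1$ there is $c>0$ such that, for all large $s$ and some $d$ of order $s^{1/r}$,*
$$\mathcal R_j(s)\ge c\,d^{-1}s^{-2\theta_*-j}.$$

*(b) Let $\gamma=1$. For every fixed $d$ and $\boldsymbol\lambda$ there is $c>0$ such that, for all large $s$,*
$$\mathcal R_j(s)\ge c\,s^{-1-j-8/d}.$$

*Both bounds hold for adaptive memories. For $j=1,2$, they hold even if the features depend on the query.*

Suppose that $\mathcal R_j(s)\le Cd^bs^{-\beta}$ for all $d$ and $s$. Part (a) gives $\beta\le2\theta_*+j+(b+1)/r$ for every $r$. For $\gamma=1$, part (b) gives $\beta\le1+j+8/d$ for every $d$. Together with Theorem 1, this proves the table in Section 1. In particular, the exponent of $n$ in the feature count of [1, Theorem 1] cannot be reduced below $1/(2\theta_*+2)$.

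Features may also know just one of $\mathcal P$ and $F$. Put
$$\mathcal R^{\mathcal P}(s)=\sup_{\mathcal P}\inf_S\sup_F\operatorname{err},\qquad \mathcal R^{F}(s)=\sup_F\inf_S\sup_{\mathcal P}\operatorname{err}.$$

**Proposition 1.** *The bounds of Theorem 1 and Theorem 3(a),(b), with $j=1$, hold for $\mathcal R^{\mathcal P}$ and $\mathcal R^F$.*

### 3.3 The Tradeoff in Fixed Dimension

The order $\gamma>1$ has disappeared from the dimension-independent exponents. It returns when $d$ is fixed.

**Theorem 4.** *Fix $d$, $\boldsymbol\lambda$ and $\gamma>1$. For $j=0,1,2$,*
$$\lim_{s\to\infty}\frac{\log(1/\mathcal R_j(s))}{s^{1/d}}=2\Bigg(d!\prod_{l=1}^d\operatorname{arsinh}\bigg(\frac1{2\kappa\lambda_l}\sqrt{\frac{\gamma-1}{\gamma}}\bigg)\Bigg)^{1/d}.$$

Thus lowering $\gamma$ has the same effect on this constant as multiplying all shape parameters by a common factor. Such a rescaling does not change $\theta$, which is consistent with Theorem 1.

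### 3.4 Proof Sketch

The memory in Theorem 1 has three stages, each of size $O(md)$.

1. The first stage recovers $z=K\rho$ to accuracy $m^{-\xi}$. For $\xi>1/2$, it uses the eigenfunctions of [1] in a different order. Hypercontractivity then moves $\gamma$ from the exponent into the constant.
2. The second stage stores a Gaussian sketch. This divides the squared error in each individual direction by $m$.
3. The third stage corrects the remaining error on a sample of neurons. The query is unknown when the memory is written, so one neuron requires many statistics. We record many neurons along the leading query directions and fewer along the others. The total cost stays linear in $m$, and the squared error is divided by $m$ again.

For the lower bounds, we build contexts that depend affinely on a Gaussian vector $U\in\mathbb R^D$, with $D\ge2s$. Any memory leaves $U$ undetermined on a subspace of dimension at least $D/2$. The three hard targets are the worst linear functional of $U$, a typical coordinate, and the average of the $|U_i|$. Their squared errors have orders $D$, $1$ and $1/D$.

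## 4 Related Works and Discussions

### 4.1 Approximation with Gaussian Kernels

Apart from [1], the closest result is that of Fasshauer, Hickernell and Woźniakowski [6]. They obtain the dimension-independent rate $m^{-\max\{\theta,1/2\}+\delta}$ for approximating $H$ in $L^2(\rho_\kappa)$. Our fixed-feature exponent for $\gamma\ge2$ is essentially a dual form of their result. Smaller $\gamma$ requires approximation in $L^p$ for large $p$. The random and learned exponents lie beyond the worst-case widths that they compute.

### 4.2 State Size in Attention Models

Arora et al. [7] bound the state needed for associative recall. Amsel, Yehudai and Bruna [8] and Yu et al. [9] study rank and head count for retrieval-type targets. The recent paper [10] gives lower bounds for unbiased random-feature estimates of individual attention entries. Our bounds concern the prediction error over the target class of [1], after an arbitrary readout. Our random features are a sketch added to a deterministic first stage, and we make no claim about the particular features of [3].

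### 4.3 Origins of the Methods

The first stage uses Nelson's hypercontractivity [11] and the $M^*$ bound [12, 13]. The second is an inner-product sketch in the manner of [14]; Mathé [15] used Gaussian measurements to improve on deterministic approximation rates. Sampling neurons is Maurey's method, as used by Barron [16]. Makovoz [17] improved it by sampling around a coarse approximation. Our allocation of samples across levels follows multilevel Monte Carlo [18], and the target-dependent projection in Proposition 1 resembles active subspaces [19]. The treatment of adaptive measurements is standard in information-based complexity [20].

What we add is the query-independent correction of Lemma 2, the hard families of Appendix B, and the resulting matching rates.

### 4.4 Conclusion

For the class of [1], randomizing the features gains exactly one power of the state size, and learning them gains exactly one more. The conversion scheme in [1, Section 4.4] selects features from the kernel and the distribution of contexts. By Proposition 1, no scheme using only that information reaches the learned exponent over this class.

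These are approximation results: they show that the features exist, and do not give a training algorithm. For $\xi=1/2$, our readout includes a convex decoding step. We also leave open the optimal number of query features at a given width.

## Appendix A. Proof Details

### A.1 Theorem 1: A Three-Stage Memory

Fix $m\ge1$, a context $\rho$ satisfying Assumption 1, and $z=K\rho$. Every stored number will have the form $\langle w,z\rangle$, which is an integral against $\rho$ by (1). Put $\Lambda(\rho)=1$ if $\xi=1/2$, and $\Lambda(\rho)=\|\omega(\rho)\|_\gamma$ otherwise.

**Lemma 1.** *There are a finite-rank orthogonal projection $\Pi$ on $\mathcal Z$, a memory of size at most $md$, and a Borel function $z_0\in\operatorname{ran}\Pi$ of that memory, all independent of $(\mathcal P,F)$, such that*
$$\|z-z_0\|\lesssim\Lambda(\rho)m^{-\xi},\qquad \|z-\Pi z\|\lesssim\Lambda(\rho)m^{-\xi-1}.$$
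*If $\xi>1/2$, then $z_0$ is an orthogonal projection of $z$.*

*Proof.* Let $\xi>1/2$, and take the nested projections $P_m$ of Lemma 4 (Appendix C) with $p=2\gamma'$. For $w=(w_l)_{l\le d}$ of unit norm, Hölder's inequality gives
$$\Big|\sum_l\int(w_l-P_mw_l)\,y_l\,d\rho\Big|\le\|\omega(\rho)\|_\gamma\sum_l\|w_l-P_mw_l\|_{2\gamma'}\|y_l\|_{2\gamma'}\lesssim\Lambda(\rho)m^{-\xi}.$$
Take $z_0=(P_m\otimes I)z$ and $\Pi=P_{m^3}\otimes I$. The second bound follows from $3\xi\ge\xi+1$.

Now let $\xi=1/2$, and put $a(y)=k_y\otimes y/(1+|y|^2)$. This map is $(1+C_\theta)$-Lipschitz, and $\|a(y)\|\le\min\{1,|y|^{-1}\}$. Its image $A$ therefore has covering numbers at most $(C/\epsilon^2)^d$ for $\epsilon\le1$. Choose $\Pi$ with $\sup_y\|a(y)-\Pi a(y)\|\le m^{-2}$, and let $T$ be the closed absolutely convex hull of $\Pi A$.

Since $z=\int a(y)(1+|y|^2)\,d\rho$, we have
$$\Pi z\in(1+C_{\mathcal B})T,\qquad\|z-\Pi z\|\le(1+C_{\mathcal B})m^{-2}.$$
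Dudley's inequality bounds the Gaussian width $w(T)=\mathbb E\sup_{t\in T}\langle G,t\rangle$ by $C\sqrt d$. The $M^*$ bound [13, Theorem 9.4.2] provides a linear map $B:\operatorname{ran}\Pi\to\mathbb R^m$ with
$$\operatorname{diam}(T\cap\ker B)\le Cw(T)/\sqrt m.$$
Store $B\Pi z$, and let $z_0$ be the point of least norm in $(1+C_{\mathcal B})T$ with $Bz_0=B\Pi z$. Then $\Pi z-z_0$ lies in $2(1+C_{\mathcal B})(T\cap\ker B)$, which proves the claim. ∎

**Fixed features.** For $\|q\|\le1$, equation (2) gives $|f(z_0,q)-f(z,q)|\le2\|z-z_0\|$.

**Random features.** Draw independent standard Gaussian vectors $G_1,\dots,G_m$ in $\operatorname{ran}\Pi$, and also store the numbers $\langle G_i,z\rangle$. The readout can form
$$\hat z=z_0+\frac1m\sum_{i\le m}G_i\langle G_i,z-z_0\rangle.$$
Its mean is $\Pi z$. Since $\operatorname{Var}(\langle w,G_1\rangle\langle G_1,w'\rangle)\le2\|w\|^2\|w'\|^2$, every $w\in\mathcal Z$ satisfies
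$$\mathbb E\langle w,\hat z-z\rangle^2\le\delta^2\|w\|^2,\qquad \delta^2:=\|z-\Pi z\|^2+\frac2m\|z-z_0\|^2.\tag{3}$$
By (2) and Jensen's inequality, $\mathbb E|f(\hat z,q)-f(z,q)|^2\le4\delta^2$. By Lemma 1, $\delta^2\lesssim\Lambda(\rho)^2m^{-2\xi-1}$.

**Learned features.** The next lemma gains the second factor of $m$.

**Lemma 2.** *Let $f$ have the form (2). There are at most $8m$ random vectors in $\mathcal Z$, with law depending only on $f$ and $m$, that have the following property. From their inner products with $z$, and an independent $\hat z$ satisfying (3), one can form an estimate $\hat f(q)$ with*
$$\mathbb E|\hat f(q)-f(z,q)|^2\le8\delta^2/m\qquad\text{for every }\|q\|\le1.$$

*Proof.* The positive operator $\mathbb E V^*V$ has trace at most one. Let $c_1\ge c_2\ge\cdots$ be its eigenvalues, with orthonormal eigenvectors $v_1,v_2,\dots$. Monotonicity gives
$$c_p\le1/p,\qquad\sum_{i\ge0}2^ic_{2^i}\le2.$$
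Let $Q_i$ project onto the span of $\{v_p:p<2^i\}$, so that $Q_0=0$. Put $L=\lceil\log_2m\rceil$. For a neuron $(\varepsilon,V,b)$, define
$$t_i=\langle z,VQ_iq\rangle+\langle\hat z,V(I-Q_i)q\rangle+b,\qquad t_\infty=\langle z,Vq\rangle+b.$$
Averaging (3) over $V$ gives
$$\mathbb E(t_{i+1}-t_i)^2\le\delta^2c_{2^i}\|(Q_{i+1}-Q_i)q\|^2,\qquad \mathbb E(t_\infty-t_L)^2\le\delta^2c_{2^L}\le\frac{\delta^2}m.\tag{4}$$

For each $0\le i<L$, draw $n_i=1+\lfloor mc_{2^i}\rfloor$ independent neurons. For each of these, store $\langle z,Vv_p\rangle$ for $p<2^{i+1}$. Together with $\hat z$, these numbers determine its $t_i$ and $t_{i+1}$ for every $q$. The number of stored statistics is at most
$$\sum_{i<L}2^{i+1}(1+mc_{2^i})\le4m+4m=8m.$$

Let $\widehat{\mathbb E}_i$ denote the average over the neurons drawn at level $i$, and set
$$\hat f(q)=f(\hat z,q)+2\sum_{i<L}\widehat{\mathbb E}_i\big[\varepsilon\,(\sigma(t_{i+1})-\sigma(t_i))\big].\tag{5}$$
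Given $\hat z$, the mean of (5) telescopes to $2\,\mathbb E[\varepsilon\sigma(t_L)\mid\hat z]$. By (4), the expected squared bias is at most $4\delta^2/m$. The samples are independent given $\hat z$, so the expected conditional variance is at most
$$4\delta^2\sum_{i<L}\frac{c_{2^i}}{n_i}\|(Q_{i+1}-Q_i)q\|^2\le\frac{4\delta^2}m.$$
Adding the two terms proves the lemma. ∎

Apply Lemma 2 to each output coordinate, with $q=k_x$. The three stages store at most $md+m+8md\le10md$ numbers. After stage $j+1$, the expected squared error at every pair $(\rho,x)$ is
$$\lesssim\Lambda(\rho)^2m^{-2\xi-j}.$$
Take $m=\lfloor s/(10d)\rfloor$ and integrate, using $\mathbb E_{\mathcal P}\Lambda^2\le C_{\mathcal G}$. For $j=2$, choose a realization whose error is at most the mean. If $s<10d$, the zero readout suffices, because $|\Phi_F|^2\lesssim1$. This proves Theorem 1. ∎

**Upper bounds in Proposition 1.** Put $\Delta=z-z_0$. Let $Q$ project onto the $m$ leading eigenvectors of $\mathbb E_{\mathcal P}\Delta\Delta^*$ if $\mathcal P$ is known. If $F$ is known, use $\mathbb EVV^*$ instead, separately for each output coordinate. Store $Qz$ in addition to the first stage, and output $f(z_0+Q\Delta,k_x)$.

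The mean squared error of each coordinate is at most
$$4\,\mathbb E\|V^*(I-Q)\Delta\|^2=4\operatorname{tr}\big[(I-Q)\,\mathbb EVV^*\,(I-Q)\,\mathbb E_{\mathcal P}\Delta\Delta^*\big]\le\frac4m\mathbb E_{\mathcal P}\|\Delta\|^2.$$
In both cases, the last step holds because the $(m+1)$-st eigenvalue of a positive operator is at most its trace divided by $m$. Lemma 1 completes the proof. ∎

### A.2 Theorem 2: Realization by a Linear Transformer

Put $m=\lceil n^{1/(2\xi+2)}\rceil$, $m'=\lceil n^{1/(2\xi)}\rceil$ and $q_x=P_{m'}k_x$. We treat each output coordinate separately.

By (2), Hölder's inequality and Lemma 4,
$$\int|f(z,k_x)-f(z,q_x)|^2d\rho(x)\le4\|\omega(\rho)\|_\gamma\,\mathbb E\|(I-P_{m'})V^*z\|_{2\gamma'}^2\lesssim\frac{\|\omega(\rho)\|_\gamma}n.$$
The empirical embedding $z'=K\hat\rho$ satisfies $\mathbb E\|z'-z\|^2\le C_{\mathcal B}/\vartheta$. Replacing $z$ by $z'$ in $f(z,q_x)$ therefore costs $\lesssim1/\vartheta$ in mean square.

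Run the three stages on $z'$. Since the first stage and $\Pi$ are orthogonal projections, the quantity in (3) now satisfies
$$\mathbb E\delta^2\lesssim m^{-2\xi-1}+\vartheta^{-1}.$$
By Lemma 2, the estimate (5) approximates $f(z',q_x)$ with mean squared error $\lesssim n^{-1}+\vartheta^{-1}$. Finally, replace its first term by an average over $n$ independent neurons. This adds variance at most $4\mathbb Et_0^2/n\lesssim1/n$.

The result has $n+2\sum_in_i\le n+4m\le5n$ neurons per coordinate. Each preactivation is a bias plus a bilinear form in the stored statistics and the $m'$ coordinates of $q_x$. By (1), each of the at most $10md$ statistics uses $d$ key features from $H$. The resulting map has the form of Definition 1. ∎

### A.3 Theorem 3: Lower Bounds for Adaptive Memories

Let $U$ be a standard Gaussian vector in $\mathbb R^D$.

**Definition 3.** A *$(D,\tau)$-family* consists of signed measures $\rho^u=\rho^0+\sum_{i\le D}u_i\pi_i$, vectors $w_1,\dots,w_D\in\mathcal Z$, and a closed symmetric convex set $E\subset\mathbb R^D$, such that:

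1. $\|\sum_iu_iw_i\|\le|u|$ and $\langle w_i,K\rho^u\rangle=\tau u_i$ for every $u\in\mathbb R^D$.
2. For $u\in E$, the measure $\rho^u$ is a probability measure, $\rho^u\ge\rho_\kappa/2$, and the point mass at $\rho^u$ is admissible.

**Lemma 3.** *For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ with the following property. If a $(D,\tau)$-family has $\Pr(U\notin E)\le c_\epsilon$, and $s\le(1-\epsilon)D$, then*
$$\mathcal R_j(s)\ge c_\epsilon\|k_0\|_2^2\,\tau^2D^{1-j},\qquad j=0,1,2.$$
*The extensions stated in Theorem 3 hold, and the bound for $j=1$ also applies to $\mathcal R^{\mathcal P}$ and $\mathcal R^F$.*

*Proof.* Constants in this proof depend only on $\epsilon$. We use two standard inequalities. The Paley–Zygmund inequality states that $\Pr(X\ge\frac12\mathbb EX)\ge(\mathbb EX)^2/(4\mathbb EX^2)$ for $X\ge0$. Anderson's inequality [21] states that translation cannot increase the centered Gaussian measure of a symmetric convex set.

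Both $t$ and $|t|$ are signed sums of two ReLUs, and $\langle w\otimes k_0,K\rho\otimes k_x\rangle=k_0(x)\langle w,K\rho\rangle$. Hence, for every unit vector $v\in\mathbb R^D$, there are targets with
$$\Phi_v(\rho^u,x)=\frac\tau2k_0(x)\langle v,u\rangle e_1,\qquad \Phi_{\rm abs}(\rho^u,x)=\frac\tau{2D}k_0(x)\,|u|_1e_1,$$
where $|u|_1=\sum_i|u_i|$. The set $E$ contains a neighborhood of zero, so every allowed feature is integrable against each $\pi_i$.

*The bounds for $\mathcal R_0$ and $\mathcal R^F$.* Run the memory on $\rho^0$, and let $\phi_1,\dots,\phi_s$ be the features it uses. The subspace
$$N=\Big\{u:\int\phi_i\,d\rho^u=\int\phi_i\,d\rho^0\text{ for all }i\le s\Big\}$$
has dimension at least $\epsilon D$. By induction on $i$, the memory is the same for all $u\in N$.

Let $P$ project onto $N$. Then $\mathbb E|PU|_1\ge\sqrt{2/\pi}\,\epsilon D$ and $\mathbb E|PU|_1^2\le D^2$. Thus $|PU|_1\ge cD$ with probability bounded below. Anderson's inequality gives $\Pr(PU\notin E)\le c_\epsilon$. For small $c_\epsilon$, there is therefore $u\in N\cap E$ with $|u|_1\ge cD$, and hence $|u|\ge c\sqrt D$.

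Let $\mathcal P$ be uniform on $\{\rho^0,\rho^u\}$. Both measures dominate $\rho_\kappa/2$, and our targets vanish at $\rho^0$. Every readout thus has error at least
$$\frac18\int|\Phi(\rho^u,x)|^2d\rho_\kappa(x).$$
The target $\Phi_{u/|u|}$ gives the bound for $\mathcal R_0$. The target $\Phi_{\rm abs}$, which does not depend on the memory, gives the bound for $\mathcal R^F$.

*A Gaussian meta measure.* For the remaining bounds, let $\mathcal P$ be the law of $\rho^U$ conditioned on $U\in E$. The error is at least
$$\frac12\int\mathbb E\big[\mathbf 1_E(U)\,|\Psi(S(\rho^U),x)-\Phi(\rho^U,x)|^2\big]d\rho_\kappa(x),\tag{6}$$
where $U$ is unconditioned.

Fix $x$ and the random seed, if any. Each stored number is an affine function of $U$ whose coefficients are determined by the earlier numbers. By induction, the law of $U$ given the memory is $N(a,P)$. Here $P$ is an orthogonal projection of rank at least $\epsilon D$, the mean is $a=(I-P)U$, and both are functions of the memory.

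*The bounds for $\mathcal R_1$ and $\mathcal R^{\mathcal P}$.* The memory is the same for the $D$ targets $\Phi_v$ in which $v$ is a coordinate vector. Divide the first coordinate of each readout by $\tau k_0(x)/2$. These $D$ numbers form an estimate $\hat U$ of $U$.

Given the memory, Anderson's inequality and Paley–Zygmund for a chi-squared variable yield
$$\Pr\big(|U-\hat U|^2\ge\epsilon D/2\big)\ge1/12.$$
It follows that
$$D^{-1}\mathbb E\big[\mathbf 1_E|U-\hat U|^2\big]\ge(1/12-c_\epsilon)\,\epsilon/2.$$
Averaging (6) over the $D$ targets and the seed proves both bounds.

*The bound for $\mathcal R_2$.* Use $\Phi_{\rm abs}$ and put $X=|U|_1$. Since $\mathbb E|a|^2\le D$, we have $|a|^2\le2D$ with probability at least $1/2$. Condition on such a value of the memory, and let $p_i=\sqrt{P_{ii}}$.

At least $\epsilon D/2$ indices have $p_i^2\ge\epsilon/2$, and at most $\epsilon D/4$ have $a_i^2>8/\epsilon$. If $p_i>0$, then $U_i=a_i+p_iG$, where $G$ is a standard normal coordinate of $PU$. Integrating by parts twice,
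$$\operatorname{Cov}(|U_i|,|PU|^2)=\mathbb E\big[|a_i+p_iG|(G^2-1)\big]=\sqrt{2/\pi}\,p_i\,e^{-a_i^2/(2p_i^2)}.$$
These terms are nonnegative, and at least $\epsilon D/4$ of them are bounded below. Hence $\operatorname{Cov}(X,|PU|^2)\ge cD$. Since $\operatorname{Var}|PU|^2\le2D$, the Cauchy–Schwarz inequality gives $\operatorname{Var}X\ge c'D$.

The function $|\cdot|_1$ is $\sqrt D$-Lipschitz, so Gaussian concentration gives $\mathbb E(X-\mathbb EX)^4\le CD^2$. For every real $t$, we therefore have
$$\mathbb E(X-t)^4\le C'\big(\mathbb E(X-t)^2\big)^2.$$
By Paley–Zygmund, $(X-t)^2\ge c'D/2$ with probability bounded below, uniformly in $t$.

Now remove the conditioning and subtract $\Pr(U\notin E)$. For small $c_\epsilon$, every estimate $\hat X$ computed from the memory has $\mathbb E[\mathbf 1_E(X-\hat X)^2]\ge c''D$. Substitution in (6) proves the last bound. ∎

For part (a) of Theorem 3, use Example 1 of Appendix B with the least $d$ for which $D\ge2s$. Then $D\asymp d^r\asymp s$ and $\tau^2D\ge c\,d^{-1}s^{-2\theta_*}$. For part (b), use Example 2 with $2s\le D\le Cs$. Then $\tau^2D\ge c\,s^{-1-8/d}$. Lemma 3 with $\epsilon=1/2$ proves both parts, and also the lower bounds in Proposition 1. ∎

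### A.4 Theorem 4: The Exact Constant

Use the basis of Appendix C for the Gaussian measure $\rho_\varsigma$, and put $\varsigma_*^2=\gamma'\kappa^2/2$. Comparison with the volume of a simplex gives
$$\#\{\alpha\in\mathbb N_0^d:a(\varsigma)\cdot\alpha\le t\}\sim\frac{t^d}{d!\prod_la_l(\varsigma)}.\tag{7}$$

*Upper bound.* Let $\varsigma>\varsigma_*$, and store $\int\psi_\alpha\,d\rho$ for $a\cdot\alpha\le t$. The Hermite recurrence expresses $y_l\psi_\alpha$ through $\psi_{\alpha\pm e_l}$. The memory therefore determines the coordinates $\int\psi_\alpha(y)\,y\,d\rho$ of $K\rho$ whenever $a\cdot\alpha\le t-\max_la_l$.

Because $\varsigma>\varsigma_*$, the function $|y|e^{|y|^2/(4\varsigma^2)}$ belongs to $L^{\gamma'}(\rho_\kappa)$. By (9) and Hölder's inequality,
$$\Big|\int\psi_\alpha(y)\,y\,d\rho\Big|\le C\|\omega(\rho)\|_\gamma\,e^{-a\cdot\alpha}.$$
The undetermined coordinates have total squared norm at most $C\|\omega(\rho)\|_\gamma^2t^de^{-2t}$. Since $f$ is Lipschitz in $z$, we obtain $\mathcal R_0(s)\le Ct^de^{-2t}$ whenever the count in (7) is at most $s$.

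*Lower bound.* Let $\varsigma<\varsigma_*$. For large $t$, Example 3 and Lemma 3 give
$$\mathcal R_2(s)\ge c\,e^{-2t}D^{-3}\qquad\text{whenever }s\le(1-\epsilon)D,$$
where $D$ differs from the count in (7) by at most three.

Solve (7) for $t$ in each bound and let $s\to\infty$. Then let $\epsilon\to0$ and $\varsigma\to\varsigma_*$. Since $\mathcal R_0\ge\mathcal R_1\ge\mathcal R_2$, all three limits equal $2(d!\prod_la_l(\varsigma_*))^{1/d}$, which is the stated constant. ∎

## Appendix B. Examples of Hard Context Families

We use the orthonormal basis of $H$ from [22]:
$$\zeta_\alpha(y)=k_0(y)\prod_l\frac{(\sqrt2\lambda_ly_l)^{\alpha_l}}{\sqrt{\alpha_l!}},\qquad\alpha\in\mathbb N_0^d.$$
In each example, $\Pr(U\notin E)\to0$ as $D\to\infty$.

**Example 1 (bounded likelihood ratios).** *For $r$ and $\boldsymbol\lambda$ as in Theorem 3(a), there is a $(D,\tau)$-family with*
$$D=\binom{d-1}r,\qquad\tau\ge\frac{c\,d^{-r\theta_*}}{\sqrt{dD}}.$$
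*Moreover $\|k_0\|_2\ge c$, and $c>0$ is independent of $d$.*

*Proof.* Index the family by the $r$-element sets $J\subset\{2,\dots,d\}$. Let $\chi_J(y)=\operatorname{sgn}(y_1)\prod_{l\in J}\operatorname{sgn}(y_l)$, and set
$$\rho^u=\Big(1+\frac1{4\sqrt{dD}}\sum_Ju_J\chi_J\Big)\rho_\kappa,\qquad E=\Big\{u:\sup_y\Big|\sum_Ju_J\chi_J(y)\Big|\le2\sqrt{dD}\Big\},$$
with $\operatorname{sgn}(0)=1$. A union bound over sign patterns gives $\Pr(U\notin E)\le2^{d+1}e^{-2d}$. On $E$, the likelihood ratio lies in $[1/2,3/2]$ and has mean one. This gives condition 2.

Identify $J$ with its indicator multi-index. By parity,
$$\int\zeta_Jy_1\,d\rho_\kappa=0,\qquad\int\zeta_Jy_1\chi_{J'}\,d\rho_\kappa=t_J\mathbf 1_{J=J'},$$
where
$$t_J=\prod_{l\le d}(1+2\kappa^2\lambda_l^2)^{-1/2}\prod_{l\in J\cup\{1\}}\frac{\kappa\sqrt{2/\pi}}{\sqrt{1+2\kappa^2\lambda_l^2}}\prod_{l\in J}\sqrt2\lambda_l .$$
The sum $\sum_l\lambda_l^2$ is bounded independently of $d$, and every $\lambda_l$ is at least $C_\theta d^{-\theta_*}$. Hence $t_{\min}=\min_Jt_J\ge c\,d^{-r\theta_*}$.

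Condition 1 holds with $w_J=(t_{\min}/t_J)\,\zeta_J\otimes e_1$ and $\tau=t_{\min}/(4\sqrt{dD})$. Finally, $\|k_0\|_2^2=\prod_l(1+4\kappa^2\lambda_l^2)^{-1/2}$ is bounded below. ∎

**Example 2 (bounded relative entropy).** *Let $\gamma=1$, and fix $d$ and $\boldsymbol\lambda$. For large $R$, there is a $(D,\tau)$-family with $D\asymp R^d$ and $\tau\ge cR^{-4}/D$.*

*Proof.* Choose an even Schwartz probability density $h$ whose Fourier transform is supported in the unit ball, and put $h_R(y)=R^{-d}h(y/R)$. Index the family by $\nu\in(4/R)\mathbb Z^d\cap[1,2]^d$. Let
$$T_u(y)=\sum_\nu u_\nu\sin\langle\nu,y\rangle,\qquad E=\{u:\sup_y|T_u(y)|\le R\sqrt D\}.$$
For a small constant $c_0$, put $p=c_0R^{-4}$ and
$$\rho^u=(1-p)\rho_\kappa+p\,h_R\Big(1+\frac{T_u}{R\sqrt D}\Big)dy.$$

The function $T_U$ has period $\pi R/2$ in each variable. With probability tending to one, it is $4\sqrt d\,D$-Lipschitz. A grid of mesh $1/D$ in one period has $R^{O(1)}$ points, and at each point $|T_U|$ exceeds $R\sqrt D/2$ with probability at most $2e^{-R^2/8}$. Thus $\Pr(U\notin E)\to0$.

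For $u\in E$, the second mixture component is a probability density bounded by $2h_R$; its mass is one because $T_u$ is odd. Its fourth moment is $O(R^4)$, and its relative entropy with respect to $\rho_\kappa$ is $O(R^2)$. For small $c_0$, convexity of relative entropy gives condition 2.

Put $g_\nu(y)=R^{-d/2}(y_1/R)\,h(y/R)\sin\langle\nu,y\rangle$. These functions have bounded norms in $L^2(\mathbb R^d)$, and their Fourier supports are disjoint subsets of $[-3,3]^d$. The norm of $H$ is a weighted $L^2$ norm of the Fourier transform, with a weight bounded on that cube. So the $g_\nu$ are orthogonal in $H$, with bounded norms.

By parity, $\int g_\nu y_1\,d\rho^0=0$. The Fourier transform of $y_1^2h^2$ is supported in the ball of radius two, so
$$\int g_\nu(y)\,y_1\,h_R(y)\sin\langle\nu',y\rangle\,dy=\frac12R^{1-d/2}\,\mathbf 1_{\nu=\nu'}\int y_1^2h^2.$$
Taking $w_\nu=c\,g_\nu\otimes e_1$ gives condition 1, with $\tau\asymp pR^{-d/2}D^{-1/2}\asymp R^{-4}/D$. ∎

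**Example 3 (nearly extremal Gaussian tails).** *Fix $d$, $\boldsymbol\lambda$, $\gamma>1$ and $\varsigma^2<\gamma'\kappa^2/2$. For large $t$, there is a $(D,\tau)$-family with $\tau\ge ce^{-t}/D$, where $D$ differs from the count in (7) by at most three.*

*Proof.* The measure $\rho^*=N(0,2\varsigma^2I_d)$ has $\|\omega(\rho^*)\|_\gamma<\infty$, because $2\varsigma^2<\gamma'\kappa^2$. Choose $p\le1/2$ so small that every probability measure below $(1-p)\rho_\kappa+2p\rho^*$ gives an admissible point mass. Put $\rho^0=(1-p)\rho_\kappa+p\rho^*$.

In the span of $\{\psi_\alpha:a\cdot\alpha\le t\}$, impose the three linear conditions
$$g(0)=0,\qquad\int g\,d\rho_\varsigma=0,\qquad\int g\,d\rho^0=0.$$
Let $g_1,\dots,g_D$ be an $L^2(\rho_\varsigma)$-orthonormal basis of the resulting subspace, and put $g_u=\sum_iu_ig_i$. By (8) and (9),
$$\|g_u\|_H\le Ce^t|u|,\qquad|g_u|\,\rho_\varsigma\le C\sqrt D\,|u|\,\rho^*.$$
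Set $E=\{|u|\le2\sqrt D\}$ and $\rho^u=\rho^0+\frac p{2CD}\,g_u\rho_\varsigma$. Condition 2 follows, and $\int g_i\,d\rho^u=pu_i/(2CD)$.

It remains to express these integrals through $K$. For $\alpha\ne0$, let $l$ be the first index with $\alpha_l>0$. Then
$$\zeta_\alpha(y)=y_l\,\sqrt{2/\alpha_l}\;\lambda_l\,\zeta_{\alpha-e_l}(y).$$
The vectors $\zeta_{\alpha-e_l}\otimes e_l$ obtained in this way are orthonormal. Thus every $g\in H$ with $g(0)=0$ can be written as $g(y)=\langle w(y),y\rangle$, where $w$ depends linearly on $g$ and $\|w\|\le\sqrt2\max_l\lambda_l\,\|g\|_H$. Apply this to each $g_i$ and multiply by $ce^{-t}$. This gives condition 1. ∎

## Appendix C. Approximation in Gaussian Space

Let $\mathrm h_n$ be the Hermite polynomials that are orthonormal for $N(0,1)$. For $\varsigma>0$, put
$$\beta_l=(1+8\varsigma^2\lambda_l^2)^{1/4},\qquad a_l(\varsigma)=\operatorname{arsinh}\frac1{2\sqrt2\,\varsigma\lambda_l},\qquad\eta_l=e^{-2a_l}\le2\varsigma^2\lambda_l^2.$$
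The eigenfunction expansion of the Gaussian kernel [6] gives orthonormal bases $(\varphi_\alpha)$ of $L^2(\rho_\varsigma)$ and $(\psi_\alpha)$ of $H$:
$$\varphi_\alpha(y)=\prod_l\beta_l^{1/2}e^{-(\beta_l^2-1)y_l^2/(4\varsigma^2)}\,\mathrm h_{\alpha_l}(\beta_ly_l/\varsigma),\qquad\psi_\alpha=e^{-a\cdot\alpha}\prod_l(1-\eta_l)^{1/2}\,\varphi_\alpha.\tag{8}$$
The inequality $|\mathrm h_n(t)|\le e^{t^2/4}$ [23] implies
$$|\varphi_\alpha(y)|\le e^{|y|^2/(4\varsigma^2)}\prod_l\beta_l^{1/2}.\tag{9}$$

**Lemma 4.** *Let $\varsigma=\kappa$, $1/2<\xi<\theta$ and $2\le p<\infty$. There are nested orthogonal projections $P_m$, each onto the span of $m$ of the $\psi_\alpha$, such that*
$$\|g-P_mg\|_p\le Cm^{-\xi}\|g\|_H\qquad\text{for all }g\in H.$$
*The constant $C$ depends only on $p,\xi,\theta,C_\theta$ and $\kappa$.*

*Proof.* We first find, for each coordinate $l$, numbers $B_l$ and $t_l<1$ such that the univariate basis satisfies
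$$\Big\|\sum_nc_n\psi_{l,n}\Big\|_p\le B_l\Big(\sum_nc_n^2t_l^n\Big)^{1/2}.\tag{10}$$

Suppose that $(p-1)\eta_l\le1/2$. Since $p\ge2$, the $p$-th power of the exponential factor in (8) is at most its square. A change of variables then gives
$$\Big\|\sum_nc_n\psi_{l,n}\Big\|_p\le\beta_l^{1/2}\Big\|\sum_nc_n\eta_l^{n/2}\mathrm h_n\Big\|_{L^p(N(0,1))}.$$
Nelson's inequality [11] states that $\|\sum_nb_n\mathrm h_n\|^2_{L^p(N(0,1))}\le\sum_n(p-1)^nb_n^2$. So (10) holds with $B_l=\beta_l^{1/2}\le e^{\kappa^2\lambda_l^2}$ and $t_l=(p-1)\eta_l$.

By Assumption 3, the number of remaining coordinates is bounded independently of $d$, and their $\eta_l$ are bounded away from one. For these coordinates, $|\psi_{l,n}|\le1$ gives
$$\|\psi_{l,n}\|_p\le\|\psi_{l,n}\|_2^{2/p}\le\eta_l^{n/p}.$$
The triangle and Cauchy–Schwarz inequalities give (10) with $t_l=\eta_l^{1/p}$ and $B_l=(1-t_l)^{-1/2}$.

Apply (10) one coordinate at a time, using the triangle inequality in $L^{p/2}$ after each step. This yields
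$$\Big\|\sum_\alpha c_\alpha\psi_\alpha\Big\|_p\le\Big(\prod_lB_l\Big)\Big(\sum_\alpha c_\alpha^2t^\alpha\Big)^{1/2},\qquad t^\alpha=\prod_lt_l^{\alpha_l}.\tag{11}$$
The product of the $B_l$ is bounded independently of $d$, because $\theta>1/2$.

The $t_l$ are bounded away from one and satisfy $t_l\le Cl^{-2\theta}$. Since $\xi<\theta$,
$$\sum_\alpha(t^\alpha)^{1/(2\xi)}=\prod_l\big(1-t_l^{1/(2\xi)}\big)^{-1}\le C.$$
The $m$-th largest value of $t^\alpha$ is therefore at most $Cm^{-2\xi}$. Let $P_m$ retain the $m$ indices with the largest $t^\alpha$, and apply (11) to $g-P_mg$. ∎
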